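# Uniform Relative Consistency of the Bernstein Copula Density Estimator up to the Corners

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine where the rank-based Bernstein estimator of a possibly unbounded copula density has a uniformly small relative error. The data are i.i.d. in dimension $d\ge2$. The density satisfies two growth conditions, which we verify for the Clayton and Student copulas and for the bivariate Gaussian, Gumbel and Frank copulas. For a bandwidth parameter $k\to\infty$ with $k=o(n)$, and for an arbitrary subset of the closed cube, we bound the probability of a relative deviation from the Bernstein-smoothed density above and below by the same explicit sum, up to constants. At a corner with a regularly varying pole, this yields necessary and sufficient conditions for uniform relative convergence in probability to the density itself on cones. We also construct a data-driven local bandwidth that is uniformly relatively consistent on a cone down to distance $\alpha_n$ from the corner whenever $nC(\alpha_n,\dots,\alpha_n)\to\infty$. No estimator can go deeper uniformly over the densities considered.

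**Key words:** Unbounded copula density; Bernstein polynomial; ranks; relative convergence; tail dependence; local bandwidth.

## 1 Introduction

A copula density describes how dependence is spread over the unit cube, and joint extreme events correspond to its corners. In most models used in risk management the density has a pole at some corner. Absolute error says little there, and the natural requirement is that the ratio of the estimate to the density be close to one. This paper asks on which sets, and for which bandwidths, the Bernstein estimator meets that requirement.

Nonparametric estimators of a copula density include the reflection estimator of Gijbels and Mielniczuk (1990) and the probit transformation estimators of Geenens et al. (2017), which are designed for unbounded densities. Seck and Mamane (2023) study the uniform error of wavelet estimators of bounded copula densities. For the copula itself, Omelka et al. (2009) and Segers (2012) allow derivatives that explode at the boundary. With directly observed data, weighted and ratio-type uniform limit theorems are classical; see Alexander (1987) and Giné et al. (2004).

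Bernstein density estimators for directly observed data are treated by Tenbusch (1994), Babu et al. (2002) and Ouimet (2021), and by Bouezmarni and Rolin (2007) for unbounded densities. The copula version is due to Sancetta and Satchell (2004). Bouezmarni et al. (2010) obtain uniform consistency for bounded densities, and Janssen et al. (2014) prove pointwise asymptotic normality with the margins estimated. Schärer and Trutschnig (2026) prove uniform convergence of the associated conditional distribution functions, when these are continuous, for $k=\lfloor n^s\rfloor$ with $0<s<1/2$.

The closest work is Bouezmarni, El Gouch and Taamouti (2011), hereafter BET. A journal version appeared in 2013; we quote the technical report. For $d=2$ and $k^4\log n=o(n)$, BET obtain uniform strong consistency on interior compact sets and divergence of the estimator at a pole. They also state that the relative error vanishes as $n\to\infty$ and the point tends to the corner. That statement needs a restriction on the point: the estimator never exceeds $k^2$, so its ratio to the density tends to zero along points that approach the pole fast enough.

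We find the exact restriction and make the convergence uniform. Under the growth conditions of Assumption A below, we prove three results.

- For $k\to\infty$ with $k=o(n)$, Proposition 1 gives matching upper and lower bounds for the relative deviation from the smoothed density on any subset of $[0,1]^d$, and hence a necessary and sufficient criterion for its convergence.
- For the same bandwidths, Proposition 2 characterizes relative convergence to the density on cones at a regularly varying pole. Under tail dependence, convergence from the centre of the cube down to distance $\alpha_n$ from the corner holds exactly when $k\alpha_n\to\infty$ and $k^{d/2}\log n=o(n)$.
- Proposition 4 shows that a data-driven local bandwidth reaches the best possible depth. Under tail dependence it needs only $n\alpha_n\to\infty$.

The same tools weaken the bandwidth conditions of BET when the density is only continuous (Proposition 3). All results concern the estimator computed from ranks.

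Section 2 defines the estimator and proves local deviation bounds. Section 3 contains the main results, Section 4 treats parametric families, Section 5 deals with bandwidth selection, and Section 6 concludes.

## 2 Bernstein copula estimator

### 2.1 Definition and notation

Let $X_1,\dots,X_n$ be i.i.d. vectors in $\mathbb R^d$, $d\ge2$, with continuous margins $F_j$ and a copula $C$ with density $c$. We also write $C$ for the corresponding measure. Put $U_{ij}=F_j(X_{ij})$, let $G_j$ be the empirical distribution function of $U_{1j},\dots,U_{nj}$, and let $S_{ij}=G_j(U_{ij})$ be the normalized ranks. The empirical measures of the $U_i$ and of the $S_i$ are $P_n$ and $\hat P_n$.

For $s\in[0,1]$ and $x\in(v/k,(v+1)/k]$, set
$$K_s(x)=kp_v(s),\qquad p_v(s)=\binom{k-1}{v}s^v(1-s)^{k-1-v}.$$
For vectors, set $K_u(x)=\prod_jK_{u_j}(x_j)$. The Bernstein estimator and the smoothed density are
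$$\hat c_k(u)=\int K_u\,d\hat P_n,\qquad c_k(u)=\int K_u\,dC.\tag{1}$$

The letters $a$ and $A$ denote small and large positive constants that may change at each occurrence. They do not depend on $n$, $k$, the point $u$, the radius $m$ or the deviation $\delta$. We write $f\asymp g$ when $ag\le f\le Ag$. Bars $|\cdot|$ denote the maximum norm of a vector or the length of an interval.

We work on the arcsine scale, which is standard for Bernstein polynomials (Ditzian and Totik, 1987). For $x,y\in[0,1]$ put
$$\bar x=\min(x,1-x),\quad \theta(x)=\arcsin\sqrt x,\quad \rho(x,y)=\sqrt k\,|\theta(x)-\theta(y)|,\quad h(x)=\frac{1+\sqrt{k\bar x}}k .$$
For vectors put $u_*=\min_j\bar u_j$, $H(u)=\prod_jh(u_j)$ and $\rho(x,u)=\max_j\rho(x_j,u_j)$. In both cases $W(u,m)=\{x:\rho(x,u)\le m\}$.

The function $\sqrt{k\bar x}$ is 1-Lipschitz for $\rho$, and $|x-y|=\sin|\theta(x)-\theta(y)|\,\sin(\theta(x)+\theta(y))$. Therefore
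$$h(x)\le(1+\rho(x,y))h(y),\qquad \sqrt k\,|x-y|\le\rho(x,y)\le\frac\pi2\sqrt{k/\bar x}\,|x-y|,\tag{2}$$
and each cell $[v/k,(v+1)/k]$ has $\rho$-length at most $\pi/2$.

Let $\Omega=\{x:\bar x\ge1/(5k)\}$. It contains every point at $\rho$-distance at least $1/2$ from $\{0,1\}$. The points $v/k$ with $0<v<k$ are at distance at least 1 from $\{0,1\}$. The line element $dx=2\sqrt{x(1-x)/k}\,d\rho$ is at most $2h(x)\,d\rho$ everywhere and at least $ah(x)\,d\rho$ on $\Omega$. Hence, for $m\ge1$ and any interval $J\subset W(s,m)$ of $\rho$-length $\ell$,
$$|J|\le4m\ell\,h(s),\qquad\text{and}\qquad |W(s,m)\cap\Omega|\ge am\,h(s)\quad\text{if }m\le\sqrt k/2.\tag{3}$$
The second bound follows by integrating from $s$ in the direction of $1/2$.

Finally, cut $[0,1]$ into $\lceil\sqrt k\rceil$ closed intervals of equal $\rho$-length. For $k\ge4$ this length lies in $[1,2]$. A *tile* is a product of $d$ such intervals. A *grid box* is a nonempty product of intervals $(v_j/k,v_j'/k]$ with integers $v_j,v_j'$.

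### 2.2 Local deviation bounds

The first lemma reduces the estimator to counts in grid boxes.

**Lemma 1.** *For $k\ge2$,*
$$K_s(x)\le Ah(s)^{-1}e^{-a\rho(s,x)^2}.\tag{4}$$
*For every finite signed measure $\nu$ and every $u\in[0,1]^d$, with $R$ ranging over grid boxes,*
$$\sup_{u'\in W(u,2)}\Big|\int K_{u'}\,d\nu\Big|\le\frac A{H(u)}\sum_{m\ge1}e^{-am^2}\max_{R\subset W(u,m)}|\nu(R)|.\tag{5}$$

**Proof of Lemma 1.** Let $x\in(v/k,(v+1)/k]$. The point $y=v/(k-1)$ lies in the same closed cell, and Stirling's formula gives $kp_v(y)\le A/h(y)$. By Jensen's inequality, the Bernoulli Kullback–Leibler divergence satisfies
$$\mathrm{KL}(y,s)\ge-2\log\cos(\theta(y)-\theta(s))\ge(\theta(y)-\theta(s))^2.$$
Since $p_v(s)=p_v(y)e^{-(k-1)\mathrm{KL}(y,s)}$, (4) follows from (2).

For $u'\in W(u,2)$, (2) and (4) give $K_{u_j'}(x)\le Ah(u_j)^{-1}e^{-a\rho(u_j,x)^2}$. Write
$$K_{u'}=\int_{(0,\infty)^d}\mathbf 1_{R_\sigma}\,d\sigma,\qquad R_\sigma=\prod_j\{K_{u_j'}>\sigma_j\}.$$
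Binomial laws are unimodal, so a nonempty $R_\sigma$ is a grid box. It can be nonempty only if $\sigma_j\le A/h(u_j)$ for all $j$. If it is not contained in $W(u,m-1)$, then also $\sigma_j\le Ae^{-a(m-1)^2}/h(u_j)$ for some $j$. Sorting the $\sigma$ by the least $m\ge1$ with $R_\sigma\subset W(u,m)$ proves (5). ■

The bound on $\mathrm{KL}$ and Chernoff's inequality also give, for fixed $x$,
$$P\{\rho(G_j(x),x)\ge m\}\le2e^{-m^2n/k}.\tag{6}$$

We shall need a perturbation that leaves the margins unchanged. Since $K_s$ is constant on cells, $\int_\Omega K_s\ge4/5$. By (3) and (4), there are absolute integers $T>T_0\ge1$ such that, for $k\ge4T^2$, the intervals $V_0=W(s,T_0)\cap\Omega$ and $V=W(s,T)\cap\Omega$ satisfy $\int_{V_0}K_s\ge1/2$ and $|V|\ge4|V_0|$. We assume $k\ge4T^2$ from now on. Put
$$\psi_s=\mathbf 1_{V_0}-\frac{|V_0|}{|V|}\mathbf 1_V,\qquad \Psi_u(x)=\prod_j\psi_{u_j}(x_j).$$
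Then $\Psi_u$ integrates to zero in each variable, vanishes outside $W(u,T)\cap\Omega^d$, and satisfies
$$|\Psi_u|\le1,\qquad\int K_u\Psi_u\ge4^{-d}.\tag{7}$$

By Kiefer (1961), the empirical distribution function of $N$ i.i.d. vectors with any law satisfies $P(\sup|F_N-F|>t)\le Ae^{-aNt^2}$, with constants depending only on the dimension. We use the following local form. If $R_0$ is a box with $C(R_0)\le b$, then, with $R$ ranging over all boxes,
$$P\Big(\sup_{R\subset R_0}|P_n(R)-C(R)|>t\Big)\le A\exp\Big(-\frac{ant^2}{b+t}\Big).\tag{8}$$
Indeed, Bernstein's inequality gives $|P_n(R_0)-C(R_0)|\le t/2$ outside an event of this probability. Given the number $N\le n(b+t)$ of observations in $R_0$, apply Kiefer's inequality to these observations with deviation $2^{-d}nt/(2N)$. The same bound holds for each margin.

Fix $L\ge2$. We call $\lambda>0$ an *upper level* at $u$ if $M=\lambda H(u)$ satisfies
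$$M\le L/k,\qquad C(W(u,m))\le L^mM,\qquad C\{x\in W(u,m):\rho(x_j,v/k)\le\eta\}\le\eta L^mM\tag{9}$$
for all integers $m\ge1$ and $0<v<k$, all $j$, and all $0<\eta\le1/2$. It is an *exact level* if, in addition, $c\ge\lambda/L$ on $W(u,T)\cap\Omega^d$. For an exact level, (5) and the choice of $T_0$ give $c_k(u)\asymp\lambda$. In the next two lemmas, $a$ and $A$ depend only on $d$ and $L$.

The upper bound treats the ranks as random displacements of the faces of a box, as in the theory of the empirical copula process (Stute, 1984; Segers, 2012). The condition $M\le L/k$ ensures that these displacements cost no more than the sampling error.

**Lemma 2.** *If $\lambda$ is an upper level at $u$, then for $0<\delta\le1$,*
$$P\Big(\sup_{W(u,2)}|\hat c_k-c_k|>\delta\lambda\Big)\le Ae^{-a\delta^2nM}.$$

**Proof of Lemma 2.** Let $0<\epsilon\le1/2$ with $\epsilon^2nM\ge1$. Let $\Delta_m$ be the maximum of $|\hat P_n(R)-C(R)|$ over grid boxes in $W(u,m)$. We claim that
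$$P(\Delta_m>Am\epsilon L^{2m}M)\le Am\,e^{-am\epsilon^2nM}.$$
By (8), we may assume that $|P_n-C|\le\epsilon L^{2m}M$ on all boxes in $W(u,2m)$.

Suppose first that $\eta=m\epsilon\le1/2$. Cut $J=W(u_j,m+1)\cap\Omega$ into at most $Am$ intervals of $\rho$-length at most 1. On each of them $\bar x\asymp b$ for some $b\ge1/(5k)$, and $|G_j(x)-x|$ is the empirical deviation on a subinterval of $[0,Ab]$ or $[1-Ab,1]$. Apply (8) with $t=a\eta\sqrt{b/k}\le Ab$, and then (2). Outside an event of probability $Am\,e^{-a\eta^2n/k}$, we obtain $\rho(G_j(x),x)<\eta$ for all $j$ and all $x\in J$.

For a grid box $R\subset W(u,m)$, define $R^+$ and $R^-$ by moving its faces outwards and inwards by $\rho$-distance $\eta$. Faces on the boundary of the cube stay fixed, and $R^-$ may be empty. The moved endpoints lie in the intervals $J$, so monotonicity of the $G_j$ gives
$$P_n(R^-)\le\hat P_n(R)\le P_n(R^+).$$
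Moreover $R^+\subset W(u,2m)$, and (9) gives $C(R^+\setminus R^-)\le2d\eta L^{2m}M$. Thus $\Delta_m\le(1+2dm)\epsilon L^{2m}M$.

For any $m$, applying (6) at the endpoints of the sides of $W(u,2m)$ shows that
$$\hat P_n(W(u,m))\le P_n(W(u,2m))\quad\text{outside an event of probability }4d\,e^{-m^2n/k}.\tag{10}$$
When $m\epsilon>1/2$, this yields $\Delta_m\le2L^{2m}M\le4m\epsilon L^{2m}M$. Since $n/k\ge nM/L$, the claim follows in both cases.

Sum over $m$ and use (5). The supremum in the lemma is then at most $A_1\epsilon\lambda$, for a constant $A_1\ge2$, outside an event of probability $Ae^{-a\epsilon^2nM}$. Take $\epsilon=\delta/A_1$. If $\epsilon^2nM<1$, the lemma holds by enlarging $A$. ■

The lower bound uses the second moment of a mixture of likelihood ratios, a device from minimax testing (Ingster and Suslina, 2003). It requires no independence between the values of the estimator at different points.

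**Lemma 3.** **(i)** *There are constants $\delta_0,b_0>0$ with the following property. Let $\mathcal F$ be a finite nonempty set of points with exact levels $\lambda_u$ and disjoint boxes $W(u,T)$, and put $N_u=n\lambda_uH(u)$. If $0<\delta\le\delta_0$ and $\delta^2N_u\ge b_0$ on $\mathcal F$, then*
$$P\Big(\max_{\mathcal F}|\hat c_k/c_k-1|>\delta\Big)\ge\frac18\min\Big\{1,\sum_{u\in\mathcal F}e^{-A\delta^2N_u}\Big\}.$$

**(ii)** *Let $\lambda$ be an upper level at $u$. Then $P(\hat c_k(u)>t\lambda)\le A/t+Ae^{-n/k}$ for $t>0$. For all $N_0,\epsilon>0$ there is $p=p(N_0,\epsilon,d,L)>0$ such that $P(\hat c_k(u)\le\epsilon\lambda)\ge p$ whenever $nM\le N_0$ and $k\le pn$.*

**Proof of Lemma 3.** (i) Choose $A_2$ with $c_k(u)\le A_2\lambda_u$. Put $\tau=4^d(A_2+2)\delta$, and take $\delta_0$ so small that $\tau\le1/L$. Then $c^u=c+\tau\lambda_u\Psi_u$ is a copula density with $0\le c^u\le2c$. Hence $\lambda_u$ is an upper level for it, with constant $2L$.

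By (7), the perturbation raises $c_k(u)$ by at least $(A_2+2)\delta\lambda_u$. Lemma 2, applied to $c^u$, shows that the event $E$ in the statement has probability at least $1/2$ under $c^u$ if $b_0$ is large.

Let $\Lambda_u=\prod_ic^u(U_i)/c(U_i)$. The supports of the perturbations are disjoint, so $\mathbb E\Lambda_u\Lambda_{u'}=1$ for $u\ne u'$. Also
$$\mathbb E\Lambda_u^2=\Big(1+\tau^2\lambda_u^2\int\Psi_u^2/c\Big)^n\le e^{A_3\delta^2N_u}.$$
Put $z=\sum_ue^{-A_3\delta^2N_u}$ and $\Lambda=z^{-1}\sum_ue^{-A_3\delta^2N_u}\Lambda_u$. Then $\mathbb E\Lambda^2\le1+1/z$, and the Cauchy–Schwarz inequality gives
$$1/4\le(\mathbb E\Lambda\mathbf 1_E)^2\le(1+1/z)P(E).$$

(ii) By (5) and (10), outside an event of probability $Ae^{-n/k}$,
$$\hat c_k(u)\le Y=\frac A{H(u)}\sum_me^{-am^2}P_n(W(u,2m)).$$
By (9), $\mathbb EY\le A\lambda$, which proves the first assertion.

Let $E$ be the event that $W(u,2m_0)$ contains no $U_i$. If $n\ge2L^{2m_0}N_0$, then $P(E)\ge\exp(-2L^{2m_0}N_0)$, and given $E$ the $U_i$ have a law bounded by $2C$. Hence
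$$\mathbb E(Y\mid E)\le A\lambda\sum_{m>m_0}e^{-am^2}L^{2m}\le\epsilon\lambda/2$$
for a large fixed $m_0$. Thus $P(\hat c_k(u)\le\epsilon\lambda)\ge P(E)/2-Ae^{-n/k}$, and it remains to take $p$ small. ■

## 3 Main results

Let $x^{[t]}$ be the coordinatewise projection of $x$ onto $[t,1-t]^d$, and put $g(x)=c(x)\prod_j\bar x_j$.

**Assumption A.** *The density $c$ is positive and continuously differentiable on $(0,1)^d$, and there are $B\ge1$ and $\gamma\in(0,1]$ such that*

**(A1)** $|\partial_j\log c(x)|\le B(\bar x_jx_*)^{-1/2}$ *for all $x$ and $j$;*

**(A2)** $g(x)\le B(x_*/t)^\gamma g(x^{[t]})$ *whenever $0<x_*\le t\le1/2$.*

These conditions allow $c$ to vanish or explode at the boundary. The second prevents the mass near the boundary from concentrating in a much thinner layer.

For $D\subset[0,1]^d$ and $\epsilon>0$, define
$$Z_{n,k}(D,\epsilon)=\sum_{\text{tiles }Q:\ Q\cap D\ne\emptyset}\exp\{-\epsilon\,nC(Q)\}.$$
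Our first proposition shows that this sum governs the relative deviation on $D$, even when $D$ contains faces and corners.

**Proposition 1.** *Suppose that Assumption A holds.*

**(i)** *There are $a,A>0$, depending only on $d,B,\gamma$, such that for $A\le k\le an$, $0<\delta\le a$ and every nonempty $D\subset[0,1]^d$,*
$$a\min\{1,Z_{n,k}(D,A\delta^2)\}\le P\Big(\sup_D\Big|\frac{\hat c_k}{c_k}-1\Big|>\delta\Big)\le A\,Z_{n,k}(D,a\delta^2).$$

**(ii)** *Let $k\to\infty$ and $k/n\to0$, and let $D_n$ be any nonempty deterministic sets. Then $\sup_{D_n}|\hat c_k/c_k-1|\to0$ in probability if and only if*
$$Z_{n,k}(D_n,\epsilon)\to0\quad\text{for every }\epsilon>0.$$
*The convergence is complete, meaning that the deviation probabilities are summable, if and only if $\sum_nZ_{n,k}(D_n,\epsilon)<\infty$ for every $\epsilon>0$. In that case it is almost sure.*

**(iii)** *If $ku_*\ge1$, then $|c_k(u)/c(u)-1|\le A(ku_*)^{-1/2}$. Hence (ii) holds with $c$ in place of $c_k$ when $k\inf_{D_n}u_*\to\infty$.*

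**Proof of Proposition 1.** We first show that $\lambda(u)=c(u^{[1/k]})$ is an exact level at every $u\in[0,1]^d$, with $L=L(d,B,\gamma)$. Integrating (A1) along a segment in the coordinates $\theta(x_j)$ gives
$$|\log c(x)-\log c(y)|\le\frac{A\rho(x,y)}{\sqrt{k\min(x_*,y_*)}}.\tag{11}$$
In particular, $c\ge a\lambda(u)$ on $W(u,T)\cap\Omega^d$.

Projection does not increase $\rho$, so (11) also gives $c(x^{[1/k]})\le A^m\lambda(u)$ on $W(u,m)$. Put $w(s)=\min(k\bar s,1)^{\gamma/d-1}$. By (A2),
$$c(x)\le A^m\lambda(u)\prod_jw(x_j),\qquad x\in W(u,m)\cap(0,1)^d.\tag{12}$$
By (3), $\int_{W(s,m)}w\le8m^2h(s)+2d/(\gamma k)\le Am^2h(s)$. The set $\{x\in W(s,m):\rho(x,v/k)\le\eta\}$ lies in $\Omega$, where $w\le5$, and has length at most $8m\eta h(s)$. This proves the last two conditions in (9).

The first condition in (9) comes from the uniform margins. Put $y=u^{[1/k]}$ and $r=\sqrt{ky_*}\ge1$. By (11), $c\ge a\lambda(u)$ on $W(y,r/2)$. The sides of this box have lengths $\asymp rh(y_j)\asymp rh(u_j)$, and the shortest is at most $Ar^2/k$. The copula measure of a box cannot exceed the length of any side. Therefore
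$$\lambda(u)H(u)\,r^d\le Ar^2/k,$$
and $d\ge2$ gives $\lambda(u)H(u)\le A/k$.

A tile $Q$ containing $u$ lies in $W(u,2)$, and each of its sides meets $\Omega$ in an interval of $\rho$-length at least $1/2$. Consequently
$$c_k(u)\asymp\lambda(u),\qquad\lambda(u)H(u)\asymp C(Q),\qquad u\in Q.\tag{13}$$

We now prove (i). Choose $u_Q\in Q\cap D$ for each tile that meets $D$, and put $N_Q=n\lambda(u_Q)H(u_Q)\asymp nC(Q)$. By (2) and (13), $c_k\asymp\lambda(u_Q)$ on $Q$. The upper bound follows by summing the bound of Lemma 2 over these tiles.

For the lower bound, suppose first that $\delta^2N_Q\ge b_0$ for all these tiles. Classify them by their index vectors modulo $2T+2$. Within a class the boxes $W(u_Q,T)$ are disjoint. Apply Lemma 3(i) to the class that contributes most to the sum.

Otherwise $\delta^2N_Q<b_0$ for some $Q$, and it suffices to bound the probability below by a constant. If $N_Q\ge b_0/\delta_0^2$, apply Lemma 3(i) to the single point $u_Q$ with deviation $(b_0/N_Q)^{1/2}\in(\delta,\delta_0]$. If $N_Q<b_0/\delta_0^2$, Lemma 3(ii) gives $P\{\hat c_k(u_Q)\le c_k(u_Q)/2\}\ge a$. This proves (i), and (ii) follows at once.

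For (iii), put $r=\sqrt{ku_*}\ge1$, so that $\lambda(u)=c(u)$. If $\rho(x,u)\le r/2$, then (11) gives $|c(x)/c(u)-1|\le A\rho(x,u)/r$. Elsewhere $1\le2\rho(x,u)/r$, and we use (12). In both cases
$$|c(x)/c(u)-1|\le r^{-1}A^m\prod_jw(x_j)\quad\text{on }W(u,m).$$
Apply (5) to $d\nu=(c(x)/c(u)-1)\,dx$. ■

We next turn to a corner. Write $\mathbf 1=(1,\dots,1)$, $\varphi(t)=c(t\mathbf 1)$ and $\mu_n(t)=nC([0,t]^d)$. Fix $\kappa>1$, on which constants may now depend, and define the truncated cone
$$D(\alpha,\beta)=\{u\in[\alpha,\beta]^d:\max_ju_j\le\kappa\min_ju_j\}.$$
The next proposition gives the exact range of relative convergence to $c$. Its proof applies equally at the other corners.

**Proposition 2.** *Suppose that Assumption A holds and that $\varphi$ is regularly varying at 0 with index $-\xi<0$. Let $k\to\infty$, $k/n\to0$ and $0<2\alpha_n\le\beta_n\le1/2$. Then*
$$\sup_{D(\alpha_n,\beta_n)}\Big|\frac{\hat c_k}{c}-1\Big|\xrightarrow{P}0$$
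*if and only if*
$$k\alpha_n\to\infty\qquad\text{and}\qquad\inf_{\alpha_n\le t\le\beta_n}\frac{\mu_n(t)}{(kt)^{d/2}\log(kt)}\to\infty.\tag{14}$$
*If (14) holds with $\log n$ in place of $\log(kt)$, the convergence is almost sure.*

**Proof of Proposition 2.** We begin with two consequences of Assumption A alone. For $t\le1/2$, (11) gives $c\asymp\varphi(t)$ on $[t/2,t]^d$. Condition (A2) gives $c(x)\le B\varphi(t)\prod_j(x_j/t)^{\gamma/d-1}$ on $(0,t]^d$. Hence
$$\mu_n(t)\asymp nt^d\varphi(t)\asymp\mu_n(2t),\qquad\mu_n(s)\le A(s/t)^\gamma\mu_n(t)\quad(s\le t\le1/2).\tag{15}$$
If $kt\ge2$, the part of the cone where $t/2\le u_*\le2t$ meets at most $A(kt)^{d/2}$ tiles. By (11) and (13), each of them satisfies
$$nC(Q)\asymp\mu_n(t)(kt)^{-d/2}.\tag{16}$$

Write $D_n=D(\alpha_n,\beta_n)$ and suppose that $k\alpha_n\to\infty$. By Proposition 1(iii), we need only examine $Z_{n,k}$. Under (14), summing over $t=2^l\alpha_n\le\beta_n$ gives, for each $\epsilon$ and large $n$,
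$$Z_{n,k}(D_n,\epsilon)\le A\sum_{l\ge0}(2^lk\alpha_n)^{-1}\to0.$$
With $\log n$ in (14), $Z_{n,k}(D_n,\epsilon)$ is summable, because there are at most $An^{d/2}$ tiles.

If the second condition in (14) fails, the ratio there is bounded along a subsequence at some points $t=t_n$. The set $D_n$ contains the cube $[t',\min(\kappa,2)t']^d$, where $t'=\min(t,\beta_n/2)$. This cube meets at least $a(kt)^{d/2}$ tiles. By (16), $Z_{n,k}(D_n,\epsilon)\to\infty$ along the subsequence for small $\epsilon$, so the convergence fails.

It remains to show that convergence forces $k\alpha_n\to\infty$. Suppose that it holds and that $k\alpha_n\to s_0<\infty$ along a subsequence. Put $\lambda_0=\varphi(1/k)$.

If $s_0=0$, Lemma 3(ii) gives $\hat c_k(\alpha_n\mathbf 1)=O_P(\lambda_0)$. Regular variation with a negative index gives $\varphi(\alpha_n)/\lambda_0\to\infty$, a contradiction.

If $s_0>0$, fix $s\in(s_0,2s_0)$. Eventually $u=s\mathbf 1/k$ lies in $D_n$, and $c(u)\asymp\lambda(u)$. Lemma 3(ii) forces $n\lambda(u)H(u)\to\infty$, and Lemma 2 then gives $c_k(u)/c(u)\to1$. Thus the polynomials $f_k(s)=c_k(s\mathbf 1/k)/\lambda_0$ converge to $s^{-\xi}$ on $(s_0,2s_0)$.

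By (9) at the origin, the cell $\prod_j(v_j/k,(v_j+1)/k]$ has measure at most $A^{1+v_1+\dots+v_d}\lambda_0k^{-d}$. For complex $z$ we have $|p_v(z/k)|\le e^{|z|}|z|^v/v!$. It follows that $|f_k(z)|\le Ae^{A|z|}$. By Montel's theorem, a further subsequence converges to an entire function. This function equals $s^{-\xi}$ on an interval, hence on $(0,\infty)$, which is impossible near zero. ■

The local bounds also apply without Assumption A. For $d=2$, the next proposition replaces the condition $k^4\log n=o(n)$ of BET by $k\log n=o(n)$ in the interior, and by $k^2\log n=O(n)$ at the pole.

**Proposition 3.** *Let $c$ be continuous on $(0,1)^d$, and let $k\to\infty$.*

**(i)** *If $k^{d/2}\log n=o(n)$, then $\sup_I|\hat c_k-c|\to0$ almost surely for every compact $I\subset(0,1)^d$. Otherwise convergence fails for some such $I$, even in probability.*

**(ii)** *If $c(u)\to\infty$ as $u\to0$ and $\mu_n(1/(2k))/\log n\to\infty$, then $\hat c_k(0)\to\infty$ almost surely. The second hypothesis follows from the first when $k^d\log n=O(n)$.*

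**Proof of Proposition 3.** (i) Choose $r>0$ so that the closed $r$-neighbourhood of $I$ lies in $(0,1)^d$. On $I$ we have $H(u)\asymp k^{-d/2}$, and
$$K_u(x)\le Ak^{d/2}e^{-ak|x-u|^2}.\tag{17}$$
Local uniform continuity and integrability of $c$ therefore give $c_k\to c$ uniformly on $I$.

For large $L$, the number 1 is an upper level at every $u\in I$. For $m\le r\sqrt k$, this follows from (3) and local boundedness of $c$. For $m>r\sqrt k$, we have $L^mH(u)\ge2$, while the two measures in (9) are at most $1$ and $2\eta$. Lemma 2 now gives
$$P\Big(\sup_I|\hat c_k-c_k|>\delta\Big)\le Ak^{d/2}\exp(-a\delta^2nk^{-d/2}),\qquad 0<\delta\le1,$$
and the Borel–Cantelli lemma proves sufficiency.

For necessity, take a closed cube $I$ on which $c>0$, and a subsequence on which $N=nk^{-d/2}=O(\log n)$. We may assume that $N\to\infty$ or that $N$ is bounded.

In the first case $N=O(\log k)$, and 1 is an exact level on $I$ for large $k$. Apply Lemma 3(i) to $ak^{d/2}$ points of $I$ and a small fixed $\delta$. The sum in that lemma diverges, so convergence fails.

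In the second case, fix $u\in I$ and put $r_n=bn^{-1/d}$ with $b$ large and fixed. The event $E$ that $|U_i-u|>2r_n$ for all $i$ has probability bounded away from zero. Given $E$, the $U_i$ are i.i.d. with marginal distribution functions within $O(1/n)$ of the uniform one. By Kiefer's inequality, $\max_i|S_i-U_i|\le r_n$ with conditional probability at least $1-Ae^{-ab^2}$ for large $n$. In that event, (17) gives
$$\hat c_k(u)\le\frac{Ak^{d/2}}n\sum_ie^{-ak|U_i-u|^2}.$$
The conditional mean of the right side is at most $Ae^{-akr_n^2}+o(1)$, and $kr_n^2=b^2N^{-2/d}$. For large $b$, Markov's inequality shows that $P\{\hat c_k(u)\le c(u)/2\}$ stays away from zero.

(ii) Put $\mu=\mu_n(1/(2k))\le n/(2k)$. By Chernoff's inequality, outside an event of probability $Ae^{-a\mu}$, the box $[0,1/(2k)]^d$ contains at least $\mu/2$ of the $U_i$, and $G_j(1/(2k))\le1/k$ for all $j$. Then
$$\hat c_k(0)=k^d\hat P_n([0,1/k]^d)\ge k^d\mu/(2n).$$
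Since $c\to\infty$ at the origin, $k^d\mu/n\to\infty$. Both assertions follow. ■

## 4 Parametric families

We verify Assumption A for the five families in the simulations of BET. Note that $|\partial_j\log c|\le A/\bar x_j$ implies (A1).

**Frank copula, $d=2$.** More generally, let $c$ be positive and continuously differentiable on $[0,1]^d$. Then (A1) is immediate, and $g\asymp\prod_j\bar x_j$ gives (A2) with $\gamma=1$.

**Clayton copula, $\vartheta>0$, any $d$.** Here $c\propto\prod_jx_j^{-\vartheta-1}\,(\sum_jx_j^{-\vartheta}-d+1)^{-d-1/\vartheta}$. Thus $|\partial_j\log c|\le A/x_j$ and
$$g(x)\asymp x_{\min}\prod_j(1-x_j)(x_{\min}/x_j)^\vartheta.$$
Projection does not decrease the ratios $x_{\min}/x_j$. It at most halves each of the factors $x_{\min}$ and $1-x_j$, and it raises one of them from $x_*$ to $t$. So (A2) holds with $\gamma=1$.

**Student copula, $\nu$ degrees of freedom, nonsingular correlation matrix, any $d$.** The marginal quantiles $z_j$ satisfy $1+|z_j|\asymp\bar x_j^{-1/\nu}$, and the marginal density at $z_j$ is $\asymp\bar x_j^{1+1/\nu}$. Since $|\partial\log c/\partial z_j|\le A/(1+|z_j|)$, we get $|\partial_j\log c|\le A/\bar x_j$. Also $g\asymp x_*\prod_j(x_*/\bar x_j)^{1/\nu}$, which gives (A2) with $\gamma=1$.

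**Gumbel copula, $\vartheta>1$, $d=2$.** With $z_j=-\log x_j$ and $s=(z_1^\vartheta+z_2^\vartheta)^{1/\vartheta}$,
$$c=e^{z_1+z_2-s}\Big(\frac{z_1z_2}{s^2}\Big)^{\vartheta-1}\Big(1+\frac{\vartheta-1}s\Big),\qquad g\asymp e^{-s}\min(z_{\min},1)\Big(\frac{z_{\min}}{z_{\max}}\Big)^{\vartheta-1}.$$
The bound $|\partial\log c/\partial z_j|\le A(1+1/z_j)$ gives (A1). Projection reduces none of the three factors of $g$ by more than a constant factor. If $x_*=1-x_j$ for some $j$, it multiplies the second by at least $at/x_*$. If $x_*=x_j$, it multiplies the first by at least $a(t/x_*)^{1/2}$, because $\partial s/\partial z_{\max}\ge1/2$. So (A2) holds with $\gamma=1/2$.

**Gaussian copula, correlation $|\varrho|<1$, $d=2$.** Let $z_j=\Phi^{-1}(x_j)$. Then $e^{-z_j^2/2}\asymp(1+|z_j|)\bar x_j$ and $(1+|z_j|)^2\asymp\log(1/\bar x_j)$. Hence
$$|\partial_j\log c|\le\frac A{\bar x_j}\Big(\frac{\log x_*}{\log\bar x_j}\Big)^{1/2}\le A(\bar x_jx_*)^{-1/2}.$$
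Also $g\asymp e^{-q(z)}/\prod_j(1+|z_j|)$, where $q(z)=(z_1^2-2\varrho z_1z_2+z_2^2)/(2-2\varrho^2)$. Projection clips $z$ to $[-b,b]^2$ with $b=-\Phi^{-1}(t)$. For almost every $b<|z|$, the derivative in $b$ of $q$ at the clipped point is at least $b/(1+|\varrho|)\ge b/2$. Therefore
$$\frac{g(x)}{g(x^{[t]})}\le A\,\frac{1+b}{1+|z|}\,e^{-(|z|^2-b^2)/4}\le A(x_*/t)^{1/2}.$$

We can now make the criteria explicit. Throughout, $k\to\infty$ and $k=o(n)$, and convergence is in probability.

1. For the Clayton and Student copulas, and for the Gumbel copula at its upper corner, $\varphi(t)$ is asymptotic to a constant times $t^{1-d}$. Thus $\mu_n(t)\asymp nt$. For $\alpha_n\le1/4$, uniform relative convergence on $D(\alpha_n,1/2)$ holds if and only if
$$k\alpha_n\to\infty\quad\text{and}\quad k^{d/2}\log n=o(n).\tag{18}$$

2. For the Gaussian copula with $0<\varrho<1$, we have $\xi=2\varrho/(1+\varrho)$ and $\mu_n(t)\asymp nt^{2/(1+\varrho)}\{\log(1/t)\}^{-\varrho/(1+\varrho)}$. Let $k\sim n^\sigma$ and $\zeta>0$. Uniform relative convergence on $D(n^{-\zeta},1/2)$ holds if and only if
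$$\zeta<\sigma<1-\zeta\,\frac{1-\varrho}{1+\varrho}.$$

3. Let $c$ be positive and continuously differentiable on the closed cube. A tile whose $j$th side is the $i_j$th from the nearer endpoint has measure $\asymp k^{-d}\prod_ji_j$. Since $c_k\to c$ uniformly, Proposition 1 shows that $\sup_{[0,1]^d}|\hat c_k-c|\to0$ if and only if $k^d=o(n)$.

## 5 Bandwidth selection

By (18), under tail dependence a single deterministic bandwidth with $k\to\infty$ and $k=o(n)$ can serve all of $D(\alpha_n,1/2)$ only if $\alpha_n(n/\log n)^{2/d}\to\infty$. From their simulations, BET suggested using a larger $k$ near the corners and left this for future work. Omelka et al. (2009) use a related shrinking of kernel bandwidths. We give a rule of this kind that depends only on the ranks.

For $u\in(0,1/2]^d$, let $t\in\{1/2,1/4,\dots\}$ satisfy $t/2<u_*\le t$. Let $\hat\mu(t)$ be the number of $S_i$ in $[0,t]^d$, and put
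$$\omega(x)=\Big\{\frac{\log(x+3)}{x+3}\Big\}^{1/(d+2)}.$$
Let $\hat k(u)$ be the smallest power of two that is at least $t^{-1}\omega(\hat\mu(t))^{-2}$, and set $\check c(u)=\hat c_{\hat k(u)}(u)$.

**Proposition 4.** *Suppose that Assumption A holds, and let $0<\alpha_n\le1/4$.*

**(i)** *If $\mu_n(\alpha_n)\to\infty$, then with probability tending to one,*
$$\Big|\frac{\check c(u)}{c(u)}-1\Big|\le A\,\omega(\mu_n(u_*))\quad\text{for all }u\in D(\alpha_n,1/2).$$
*In particular, $\check c/c\to1$ uniformly on this set, in probability.*

**(ii)** *If $\mu_n(\alpha_n)\not\to\infty$, there are copula densities $c^{(n)}$ that satisfy Assumption A with constants independent of $n$ and have the following property. No estimator, even one that knows the margins, has a relative error at $\alpha_n\mathbf 1$ that tends to zero in probability both under $c$ and under $c^{(n)}$.*

**Proof of Proposition 4.** (i) Fix a dyadic $t\in[\alpha_n,1/2]$, and write $\mu=\mu_n(t)\le nt$ and $\omega=\omega(\mu)$. By Chernoff's inequality, $G_j(t/2)\le t<G_j(2t)$ for all $j$ outside an event of probability $Ae^{-a\mu}$. In that case
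$$nP_n([0,t/2]^d)\le\hat\mu(t)\le nP_n([0,2t]^d).$$
By (15) and Chernoff's inequality again, $\hat\mu(t)\asymp\mu$ outside an event of probability $Ae^{-a\mu}$. The bandwidth used where $t/2<u_*\le t$ then belongs to a deterministic set of at most $A$ integers $k$, all with $kt\asymp\omega^{-2}$.

Fix one such $k$. On this part of the cone, Proposition 1(iii) gives $|c_k/c-1|\le A\omega$. By (16), this part meets at most $A\omega^{-d}$ tiles, each with $nC(Q)\asymp\mu\omega^d$. Apply Lemma 2 and (13) with $\delta=b\omega$. The probability that $|\hat c_k-c_k|/c$ exceeds $Ab\omega$ somewhere on this part is at most
$$A\omega^{-d}\exp(-ab^2\mu\omega^{d+2})\le1/\mu,$$
for a large fixed $b$ and all large $n$, uniformly in $t$.

Sum over the possible $k$ and over the dyadic $t$. By the geometric growth in (15), the total failure probability is at most $A/\mu_n(\alpha_n)\to0$.

(ii) Take a smooth function $\chi$ supported in $[1/2,2]$ with $|\chi|\le1$, $\chi(1)=1$ and $\int\chi=0$. Put
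$$c^{(n)}(x)=c(x)+\tau\varphi(\alpha_n)\prod_j\chi(x_j/\alpha_n).$$
By (11), $c\asymp\varphi(\alpha_n)$ on the support of the perturbation. For a small fixed $\tau>0$, $c^{(n)}$ is therefore a copula density between $c/2$ and $2c$, and it satisfies (A2). The perturbation has partial derivatives of order at most $\varphi(\alpha_n)/\alpha_n$, so (A1) holds too.

The likelihood ratio of the two samples has second moment at most $\exp\{A\mu_n(\alpha_n)\}$, which is bounded along a subsequence. Along it, events whose probability vanishes under $c$ also have vanishing probability under $c^{(n)}$. An estimator equal to $\varphi(\alpha_n)(1+o_P(1))$ under $c$ thus has the same form under $c^{(n)}$. But $c^{(n)}(\alpha_n\mathbf 1)=(1+\tau)\varphi(\alpha_n)$. ■

## 6 Conclusion

Under Assumption A, and for $k\to\infty$ with $k=o(n)$, the relative deviation of the rank-based Bernstein estimator from the smoothed density is governed on any set by the expected counts in the tiles that meet the set. At a regularly varying pole this gives the exact condition (14) for uniform relative convergence to the density on cones. A local bandwidth computed from the ranks extends the convergence to every depth at which the expected number of observations in the corner box diverges, and this depth is optimal in the sense of Proposition 4(ii).

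The two sides of Proposition 1(i) agree only up to constants, including constants in the exponent. Near the boundary we have characterized convergence in probability and complete convergence, while our conditions for almost sure convergence there are only sufficient.
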